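# Beyond Top Trading Cycles: Priorities Are Asymptotically Irrelevant for Efficient Group Strategy-Proof Mechanisms in Uniform Random Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che and Tercieux (2026) show that, in a large uniform random market, Top Trading Cycles (TTC) creates almost as much justified envy as Random Serial Dictatorship (RSD). They ask whether some other Pareto efficient and strategy-proof mechanism does significantly better. We show that no group strategy-proof one does. Take $n$ agents, $n$ objects and iid uniform preferences. Whatever the priorities, the outcome of any Pareto efficient and group strategy-proof mechanism can be coupled with a uniformly random matching so that $O(\sqrt n)$ assignments differ on average. If priorities are also iid uniform, RSD has about $\frac12 n\log n$ expected blocking pairs, and the largest reduction available in this class is $(\frac{2}{3\sqrt3}+o(1))\sqrt n(\log n)^{3/2}$. A sequential dictatorship attains it. TTC reduces the number by only $\frac12(\log n)^2+O(\log n)$.

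## 1 Introduction

School seats and public housing are allocated using both applicants' preferences and institutional priorities. An applicant has justified envy, and forms a blocking pair with an object, if she prefers that object to her own and outranks its recipient. A Pareto efficient mechanism cannot always avoid such pairs, so a designer who insists on efficiency needs to know how rare they can be made.

The usual recommendation is TTC (Abdulkadiroğlu and Sönmez, 2003). In one-to-one markets, no efficient and strategy-proof mechanism improves on its set of blocking pairs in the sense of inclusion (Abdulkadiroğlu et al., 2020). Yet Che and Tercieux (2026), henceforth CT, prove that its use of priorities becomes irrelevant in large markets. With iid uniform preferences and priorities, recipients' priority ranks under TTC are asymptotically uniform, and about half of all envy is justified. The same holds under RSD, which never consults priorities.

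CT suggest that the cause may lie in efficiency and strategy-proofness themselves. They leave open whether any mechanism with these properties significantly improves on RSD. We settle this question for group strategy-proof mechanisms and lotteries over them, calling the Pareto efficient ones *admissible*. Mechanisms that are only individually strategy-proof are not covered.

We study $n$ agents with iid uniform preferences over $n$ objects, and obtain three results.

1. **Irrelevance.** The main theorem of CT extends from TTC to every admissible mechanism, and from random priorities to every priority profile. The empirical distribution of realized priority ranks approaches the uniform distribution at the optimal rate $n^{-1/2}$ (Theorem 2).

2. **The largest possible gain.** With iid uniform priorities, the best admissible mechanism has $(\frac{2}{3\sqrt3}+o(1))\sqrt n(\log n)^{3/2}$ fewer expected blocking pairs than RSD (Theorem 3). TTC has only $\frac12(\log n)^2+O(\log n)$ fewer (Proposition 1). It thus captures a vanishing share of a gain that is itself negligible.

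3. **Arbitrary priorities.** For any priority profile, serial dictatorship in order of average priority comes within $O(n)$ expected blocking pairs of the best admissible mechanism (Proposition 2). For comparison, there are about $n\log n$ incidences of envy.

The intuition is that an admissible mechanism can be run by asking agents, one at a time, for their favorite available object. Priorities may determine who is asked next, but the answer is random. Almost every agent keeps the first object she names, so the mechanism has little control over who receives what.

We formalize this as a coupling with a uniformly random matching (Theorem 1). The coupling takes the place of CT's Markov characterization, which is specific to TTC with random priorities.

The paper relates to three strands of work. The first concerns equivalence with RSD (Knuth, 1996; Abdulkadiroğlu and Sönmez, 1998; Pathak and Sethuraman, 2011; Bade, 2020) and its implications for anonymous statistics (Pycia, 2019; Long and Velez, 2021). These results determine how much envy there is. They do not determine how much of it is justified, which depends on agents' identities.

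The second characterizes efficient and group strategy-proof rules (Pápai, 2000; Pycia and Ünver, 2017; Bade, 2020). We rely on this characterization. Within the class, Hamdan (2026) shows that the fixed serial order minimizing expected justified envy is a weighted Kemeny ranking, and proposes the Borda order as an approximation. Proposition 2 compares that order with all admissible mechanisms.

The third analyzes matching algorithms under random preferences. Revealing preferences only as needed goes back to Wilson (1972) and Knuth (1976), and Frieze and Pittel (1995) analyze TTC from individual endowments. Following a path until it closes is a standard implementation of TTC. We use it to construct a coupling whose error is bounded uniformly over all admissible mechanisms.

Section 2 gives an example and Section 3 the model. Section 4 presents the coupling, and Section 5 the irrelevance results. Section 6 discusses correlated priorities and the limits of the analysis. Section 7 concludes.

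## 2 Example

Consider TTC in a large market where agents $1,2,3$ have top priority at objects $a,b,c$, respectively. We ask agent 1 for her favorite object, and she names $b$. Since $b$ points to agent 2, we ask agent 2, who names $c$. This leads to agent 3:
$$1\to b\to 2\to c\to 3 .$$

If agent 3 names $a$, the three agents trade. If she names another new object, the path grows. In both cases, each agent has drawn uniformly from the objects not named before. Were this always so, the matching would be uniformly random, regardless of the order in which agents were asked.

Suppose instead that she names $b$. We call such a repetition a *collision*. Agents 2 and 3 trade, and agent 1 must name another object, say $d$. We can retain a uniformly random record by writing down $(1,b),(2,c),(3,d)$, although TTC has given $b$ to agent 3 and agent 1 now points to $d$. The collision has spoiled two entries of the record.

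Collisions are rare for a simple reason. When $m$ objects remain, the chance that an answer is a collision closing a cycle of at most $\sqrt m$ agents is at most $1/\sqrt m$. Larger cycles remove so many agents that only $O(\sqrt n)$ of them can occur. Neither observation depends on the priorities.

## 3 Model

There are sets $I$ of agents and $O$ of objects, with $|I|=|O|=n\ge4$. A **matching** is a bijection $\mu:I\to O$. Agent $i$ has a strict preference $P_i$ over $O$, and object $o$ has a strict priority $\succ_o$ over $I$.

Throughout, preferences are iid uniform and independent of priorities. Priorities are arbitrary unless we say that they are iid uniform. Logarithms are natural, $H_k=\sum_{j=1}^k1/j$, and $H_0=0$. The constant $C$, which may change between occurrences, and the constants in $O(\cdot)$ are absolute.

A **rule** maps preference profiles to matchings. It is **Pareto efficient** if its outcome is never Pareto dominated for the agents. It is **group strategy-proof** if no coalition can misreport so that all its members weakly gain and one strictly gains.

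Group strategy-proofness is equivalent to strategy-proofness together with *non-bossiness*: an agent cannot change the matching without changing her own object (Pápai, 2000). It implies *monotonicity*: the matching is unchanged by any change of preferences that moves no object from below an agent's assignment to above it (Svensson, 1999).

A **mechanism** selects a rule as a function of $\succ$ and a lottery $\theta$ that is independent of $(P,\succ)$. It is **admissible** if every rule it selects is Pareto efficient and group strategy-proof. There is no restriction on how it uses priorities. The following mechanisms are admissible.

□ **Dictatorships.** Agents take their favorite remaining objects in turn. In a *serial* dictatorship the order is set in advance, and in RSD it is uniformly random. In a *sequential* dictatorship the next agent may depend on the priorities and the assignments made so far.

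□ **TTC.** Agents point to their favorite remaining objects, and objects to their highest-priority remaining agents. Cycles are cleared until no one remains. A cycle is *short* if it contains one agent and *long* otherwise.

We use two published results. The first is the initial round of the trading cycles characterization.

**Fact 1** (Pycia and Ünver, 2017; Bade, 2020). *Let $f$ be a Pareto efficient and group strategy-proof rule for $m\ge4$ agents and $m$ objects. Each object can be given a controlling agent, who either owns it or brokers it, so that:*

1. *At most one object is brokered, and its broker controls no other object.*
2. *At any profile, let each object point to its controller, the broker (if any) to her favorite owned object, and every other agent to her favorite object. Then $f$ gives each agent in a cycle the object to which she points.*

**Fact 2** (Bade, 2020, Theorem 1). *At every profile, assigning agents uniformly at random to the roles in a Pareto efficient and group strategy-proof rule yields the same lottery over matchings as RSD.*

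Write $\mu$ for the outcome of the mechanism. Let $R_i$ be the rank of $\mu(i)$ in $P_i$, and $R_o$ the rank of $\mu^{-1}(o)$ in $\succ_o$, with rank one the best. Since preferences are iid, Fact 2 implies that, given $(\succ,\theta)$, the multiset $\{R_i\}_{i\in I}$ has the same distribution as under a serial dictatorship.

Agent $i$ **envies** object $o$ if she prefers it to $\mu(i)$. The pair $(i,o)$ is a **blocking pair** if also $i\succ_o\mu^{-1}(o)$. We write $J_n$ for the expected number of blocking pairs.

## 4 Coupling Property of Admissible Mechanisms

Our first result shows that the record in Section 2 can be kept for any efficient and group strategy-proof rule.

**Theorem 1** (Coupling). *Let $f$ be a Pareto efficient and group strategy-proof rule, let $P$ be iid uniform, and let $\mu=f(P)$. One can construct, jointly with $P$, a uniformly distributed matching $\pi$ such that $\Delta=|\{i:\mu(i)\ne\pi(i)\}|$ satisfies*
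$$\mathbb E\Delta\le30\sqrt n,\qquad \Pr\{\Delta>62\sqrt n\}\le e^{-7\sqrt n}.$$

*Proof.* See Appendix A. ∎

The main obstacle beyond the example is the broker. She can lose her status when a cycle leaves, which would break the path being followed. We avoid this by questioning her only once two owners are known to lead to her object.

For a mechanism, we apply Theorem 1 conditionally on $(\succ,\theta)$. The matching $\pi$ is then independent of the priorities, however heavily the mechanism uses them.

The order $\sqrt n$ is best possible. TTC from individual endowments takes $(1+o(1))\sqrt{8n/\pi}$ rounds on average, where $\pi=3.14\ldots$ (Frieze and Pittel, 1995, Theorem 1). Viewed as a permutation of endowments, its outcome has at least one cycle per round. A uniform permutation has $H_n$ cycles on average, and changing $\Delta$ entries changes the number of cycles by at most $\Delta$.

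## 5 The Asymptotic Irrelevance of Priorities in Admissible Mechanisms

We begin with realized priority ranks.

**Theorem 2** (Irrelevance). *Consider any admissible mechanism, iid uniform preferences, and any priority profile.*

*(a) Let $o_1,\dots,o_K$ be distinct objects sampled uniformly and independently of $(P,\succ,\theta)$. For every $x\in[0,1]^K$ and every event $A$ determined by $(P,\succ,\theta)$,*
$$\Big|\Pr\{A,\ R_{o_k}\le nx_k\text{ for all }k\}-\Pr\{A\}\prod_{k=1}^Kx_k\Big|\le\frac{CK}{\sqrt n}.$$

*(b) For every $x\in[0,1]$,*
$$\mathbb E\Big|\frac1n\sum_{o\in O}\mathbf 1\{R_o\le nx\}-x\Big|\le\frac C{\sqrt n}.$$

*Proof.* Let $\Phi(x)$ be the empirical distribution function in (b), and put $k=\lfloor nx\rfloor$. Under $\pi$, an object goes to one of its top $k$ agents with probability $k/n$. Two given objects both do so with probability at most $k^2/(n(n-1))$. The number of such objects therefore has mean $k$ and variance at most $2n$. It differs from $n\Phi(x)$ by at most $\Delta$, so Theorem 1 gives (b).

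For (a), we may assume $K\le\sqrt n$. Sampling with replacement changes the first probability by at most $K^2/n\le K/\sqrt n$, and turns it into $\mathbb E[\mathbf 1_A\prod_k\Phi(x_k)]$. Now use (b) and $|\prod_k\Phi(x_k)-\prod_kx_k|\le\sum_k|\Phi(x_k)-x_k|$. ∎

The bounds are uniform, so they also hold for random priorities. They contain Theorem 2 of CT. Indeed, under TTC with iid uniform priorities, relabeling objects preserves both the distribution of the market and the agents' ranks. When $A$ concerns those ranks, the sample can thus be replaced by $K$ fixed objects. The rate in (b) cannot be improved, since the count is binomial under RSD with iid uniform priorities.

To pass from ranks to justified envy, define the **menu** $M_i$ as the set of objects that $i$ can obtain by some report, given $(P_{-i},\succ,\theta)$. By strategy-proofness, $\mu(i)$ is her favorite object in $M_i$.

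**Lemma 1.** *Under any admissible mechanism:*

*(a) Conditional on $(P_{-i},\succ,\theta,\mu)$, agent $i$ envies some object of a given set $B\subseteq O\setminus M_i$ with probability $|B|/(|B|+|M_i|)$.*

*(b) For each $m\in\{1,\dots,n\}$, we have $\sum_i\Pr\{|M_i|=m\}=1$.*

*Proof.* Fix $(P_{-i},\succ,\theta)$. Agent $i$'s ranking within $M_i$ determines $\mu(i)$, and hence $\mu$ by non-bossiness. This ranking is independent of the set of objects she places above all of $M_i$, which is the set she envies. This gives (a).

Next, $\Pr\{R_i>r\}=\mathbb E\binom{n-|M_i|}{r}/\binom nr$. For $r=0,\dots,n-1$, the function $m\mapsto\binom{n-m}{r}$ is a polynomial of degree $r$. These polynomials form a basis for the functions on $\{1,\dots,n\}$. The sums in (b) are therefore determined by the sums $\sum_i\Pr\{R_i>r\}$. By Fact 2, they are the same as under a serial dictatorship, where each menu size occurs exactly once. ∎

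In particular, every admissible mechanism has the same expected number of envy incidences:
$$E_n=\sum_{m=1}^n\frac{n-m}{m+1}=(n+1)(H_{n+1}-1)-n\sim n\log n .$$
With iid uniform priorities, RSD has $J_n=E_n/2$. The next theorem determines how far an admissible mechanism can improve on this benchmark.

**Theorem 3** (Largest gain over RSD). *Let preferences and priorities be iid uniform, and put $\kappa=2/(3\sqrt3)$.*

*(a) Every admissible mechanism satisfies*
$$|J_n-E_n/2|\le\kappa\sqrt n(\log n)^{3/2}+C\sqrt n\log n .$$

*(b) There is a sequential dictatorship with*
$$J_n=E_n/2-(\kappa+o(1))\sqrt n(\log n)^{3/2}.$$

*Proof.* See Appendix B. ∎

The constant has a simple origin. By Theorem 1, the mechanism can barely affect the matching. It can, however, give small menus to agents who happen to outrank few recipients. Across agents, the number of recipients outranked has a standard deviation of about $\sqrt{n/6}$. The $m$-th lowest count is then about $\sqrt{(n/3)\log(n/m)}$ below the mean. Weighting this by the envy probability $1/(m+1)$ and summing over $m$ gives the stated gain.

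All three fairness statistics studied by CT consequently have the same asymptotics throughout the class.

**Corollary 1** (Justified-envy metrics). *With iid uniform preferences and priorities, every admissible mechanism satisfies the following.*

1. *The incidence ratio $J_n/E_n$ is $\frac12+O(\sqrt{(\log n)/n})$.*
2. *The expected fraction of agents with justified envy is $2\log2-1+O(n^{-1/2}(\log n)^{3/2})$.*
3. *The blocking-pair fraction $J_n/(n(n-1))$ is asymptotic to $(\log n)/(2n)$.*

*Proof.* See Appendix B. ∎

It remains to place TTC on this scale. CT show that it has $o(n)$ short cycles. The expected number is in fact logarithmic.

**Proposition 1** (Gain from TTC). *With iid uniform preferences and priorities, TTC has $2\log n+O(1)$ short cycles in expectation, and*
$$J_n^{\rm TTC}=E_n/2-\tfrac12(\log n)^2+O(\log n).$$

*Proof.* See Appendix C. ∎

For large $n$, the dictatorship of Theorem 3(b) therefore has fewer expected blocking pairs than TTC. This is consistent with the minimality of TTC, which compares sets of blocking pairs profile by profile.

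## 6 Discussion

### 6.1 Correlated Priorities

Theorem 2 holds for all priorities, but Corollary 1 cannot. If all objects share one priority order, serial dictatorship in that order has no justified envy. What survives is that a single score for each agent captures almost all the achievable reduction in the incidence ratio. Let
$$\beta_i=\frac1n\sum_{o\in O}|\{k:i\succ_ok\}|.$$
The **Borda dictatorship** lets agents choose in decreasing order of $\beta_i$.

**Proposition 2.** *With iid uniform preferences, for every priority profile and every admissible mechanism,*
$$J_n\ge J_n^{\rm Borda}-n-C\sqrt n(\log n)^{3/2}.$$
*Hence the Borda dictatorship minimizes $J_n/E_n$ over admissible mechanisms up to an additive $O(1/\log n)$.*

*Proof.* See Appendix D. ∎

### 6.2 Weaker Incentive Requirements

Non-bossiness enters through Facts 1 and 2, monotonicity, and Lemma 1. Our results do not cover bossy strategy-proof rules, or random mechanisms that are strategy-proof only before their lottery is drawn. We do not answer the question of CT for those classes.

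### 6.3 Correlated Preferences and Many-to-One Matching

The proofs use uniform preferences and unit capacities. Some restriction on preferences is necessary: if all agents share one ranking, TTC has no justified envy. CT also report a persistent advantage for TTC when there are a few objects with large capacities. We make no claim about the intermediate cases.

## 7 Conclusion

In the balanced one-to-one market with iid uniform preferences and priorities, the irrelevance found by CT follows from Pareto efficiency and group strategy-proofness alone. No mechanism with these properties removes more than a fraction of order $\sqrt{(\log n)/n}$ of RSD's expected blocking pairs. A substantial reduction in this market requires relaxing one of the two properties.

# Appendix

## A Proof of Theorem 1

### A.1 Residual Rules

If Fact 1 provides a broker and only one owner, that owner always receives her favorite object. We may then declare her the owner of every object. We therefore assume that *whenever there is a broker, there are at least two owners*.

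Let $\Gamma$ be a cycle that forms at some profile. Extend any profile $P'$ of the market without $\Gamma$ to a full profile $\hat P$ as follows. Each member of $\Gamma$ has a fixed ranking with her object from $\Gamma$ first. All other agents put the objects of $\Gamma$ last, in a fixed order.

The cycle $\Gamma$ forms at $\hat P$. Restricting $f(\hat P)$ to the other agents defines the **residual rule** $f'(P')$, which inherits efficiency and group strategy-proofness. If $\Gamma$ forms at $P$ and $P'$ is the restriction of $P$, monotonicity gives $f(P)=f(\hat P)$. We can thus compute $f(P)$ by clearing $\Gamma$ and applying $f'$.

The next lemma is a version of the consistency conditions of Pycia and Ünver (2017). We derive the form we need.

**Lemma A.1.** *Suppose at least four objects remain after $\Gamma$ is cleared.*

*(a) A remaining owner under $f$ still owns all her objects under $f'$.*

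*(b) Suppose $b$ brokers $h$ under $f$, and both $b$ and an owner $i$ remain. Under $f'$, either $b$ brokers $h$ or $i$ owns $h$. In particular, $b$ still brokers $h$ if two owners remain.*

*Proof.* An object leaves only with its controller. Also, by the construction of $\hat P$, the rule $f'$ carries out any cycle that forms in the residual market under the old control rights.

(a) If $i$ owned $o$, she therefore gets $o$ under $f'$ whenever she ranks it first. So no other agent owns $o$ under $f'$. Suppose $b'$ brokers it. Choose an owner $j\ne i$ under $f'$ and an object $y$ that $j$ owns. Let $i$ and $j$ rank $o$ first, and let $b'$ rank $o$ first and $y$ second. These requirements are compatible even if $i=b'$. The cycle $j\to o\to b'\to y\to j$ gives $o$ to $j$, a contradiction.

(b) Let $i$ own $x$ under $f$. Let $i$ rank $h$ first, and let $b$ rank $h$ first and $x$ second. The old control rights give $h$ to $i$, whatever the others report. No agent other than $i$ can then own $h$ under $f'$, since she too could rank it first.

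Suppose that $b'\ne b$ brokers $h$ under $f'$. By (a), $b'\ne i$. Choose an owner $j\ne i$ under $f'$ and an object $y$ that $j$ owns. Let $j$ rank $h$ first and $b'$ rank $y$ first, which is compatible with the above even if $j=b$. Then $j$ gets $h$, a contradiction. ∎

### A.2 The Exploration

We compute $f(P)$ while revealing preferences gradually. At each moment there is a residual market with $m$ objects, a residual rule, and its control rights.

An object is *eligible* for an agent if it remains and she does not broker it. A *query* asks an agent for her favorite eligible object. Her answer is her *pointer* for as long as that object remains.

The *known graph* has an arrow from each remaining object to its controller, and from each agent to her pointer if she has one. One owner may be designated the *root*. The *trail* is the walk from the root in the known graph, continued until it stops or repeats a vertex.

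While $m\ge4$, perform the first applicable step below, breaking ties in a fixed way.

1. If the known graph has a cycle, clear it and pass to the residual rule.
2. If there is no root, make some owner the root.
3. If the trail is exactly root $\to h\to$ broker, and only the root has a pointer to $h$, make another owner the root.
4. Query the agent at the end of the trail.

When $m\le3$, the residual rule assigns what is left. Call the broker *locked* if the known graph has paths from two distinct owners to her object.

**Lemma A.2.** *While $m\ge4$, the following hold.*

*(a) From her first query until she leaves, an agent is always an owner or always a locked broker. Hence each pointer is its holder's favorite eligible object, and the exploration computes $f(P)$.*

*(b) An agent off the trail who has a pointer is an owner. She points to the brokered object or to an object she owns.*

*(c) Given all previous answers, each answer is uniform over the queried agent's eligible objects.*

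*Proof.* (a) A queried agent is the root or a controller. Owners remain owners by Lemma A.1(a). If the broker is queried for the first time, Step 3 does not apply. So either two agents precede her on the trail or two agents point to her object. These agents are owners by induction, so she is locked.

Each vertex has at most one outgoing arrow. A cycle that meets either locking path must therefore contain the broker. Clearing any other cycle preserves both paths and her brokerage, by Lemma A.1.

(b) Steps 2 and 4 take no one off the trail. Step 3 takes off just one pointer holder, an owner pointing to $h$. The new root has no pointer, by (b) and the absence of cycles, so a query follows.

Consider Step 1. If an agent on the trail survives with her pointer, so does every earlier vertex. By (a) and Lemma A.1(a), the arrows leading to her persist, so she stays on the trail. For an agent off the trail whose pointer survives, the claim follows from Lemma A.1. Here we use that the broker leaves only together with her object.

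(c) The history reveals about agent $i$ only that each of her previous answers was her favorite in the set then eligible. By (a), all these sets contain her current eligible set, and none of those answers remains. This information is invariant under permutations of her current eligible set. Independence across agents gives the claim. ∎

### A.3 Counting Collisions

Call an answer *fresh* if that object has not been named before, and a *collision* otherwise. Let $Q$ be the number of collisions.

A named object that remains is still the pointer of the agent who first named it. At a query there is no cycle, so by Lemma A.2(b) such an object is either on the trail or brokered. There are thus two kinds of collision.

- A collision with an object on the trail closes a cycle, which is cleared at once. Different objects on the trail give cycles of different lengths.
- A collision with the brokered object off the trail puts that object on the trail. It stays there at least until the next clearing, since two agents now point to it and Step 3 cannot apply.

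Hence at most two collisions occur at each value of $m$. At most $k$ fresh answers occur while $m\le k$, so at most $3k$ queries occur while $m\le k$. It follows that, on every run,
$$\sum_{\text{queries}}m^{-1/2}\le3\sum_{k=1}^nk^{-1/2}\le6\sqrt n .\tag{1}$$

Call a collision *major* if it closes a cycle with more than $\sqrt m$ agents, and *minor* otherwise. A major collision lowers $\sqrt m$ by more than $1/2$, so there are at most $2\sqrt n$ of them.

At any query, at most $\sqrt m+1$ answers give a minor collision, out of at least $m-1$ eligible objects. Its conditional probability is thus at most $1/(\sqrt m-1)\le2/\sqrt m$. By (1), these probabilities sum to at most $12\sqrt n$.

Let $Q'$ count minor collisions. Then $\mathbb EQ'\le12\sqrt n$. Moreover, the exponential of the running count minus $(e-1)$ times the running sum of conditional probabilities is a supermartingale. Thus $\mathbb Ee^{Q'}\le e^{12(e-1)\sqrt n}$, and Markov's inequality gives
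$$\mathbb EQ\le14\sqrt n,\qquad\Pr\{Q>30\sqrt n\}\le e^{-7\sqrt n}.\tag{2}$$

### A.4 Construction of the Uniform Matching

Let $x_1,x_2,\dots$ be the fresh answers in order. Pair $x_t$ with an agent $a_t$ as follows. If the agent being queried is unpaired, take her. Otherwise take the first unpaired agent among those already queried.

Such an agent exists. Each previously named object can be charged to its recipient or, if it remains, to the agent who first named it. These agents are distinct, have been queried, and exclude the agent now being queried. So the queried agents outnumber the existing pairs.

When the exploration stops, list the unnamed objects in uniformly random order and pair them with the unpaired agents in a fixed order. Set $\pi(a_t)=x_t$ and $F_t=O\setminus\{x_1,\dots,x_{t-1}\}$.

Let $\mathcal G_t$ be the information in all answers and draws before $x_t$. When the broker is queried, her object has already been named. Every unnamed object is therefore eligible at every query, and Lemma A.2(c) gives
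$$a_t\text{ is determined by }\mathcal G_t,\qquad x_t\text{ is uniform on }F_t\text{ given }\mathcal G_t.\tag{3}$$
For any fixed matching $\rho$, it follows that $\Pr\{x_t=\rho(a_t)\text{ for all }t\}=\prod_t|F_t|^{-1}=1/n!$. Thus $\pi$ is uniform.

Call an agent *regular* if she is queried exactly once, gives a fresh answer, and leaves during the exploration. A regular agent has $\mu(i)=\pi(i)$. Let $N$ count the other agents.

At most $Q$ agents have a collision as their first answer. There are at most $Q$ repeat queries, because fresh answers do not outnumber queried agents. At most three agents remain at the end. Hence
$$\Delta\le N\le2Q+3.\tag{4}$$
Together with (2), this proves Theorem 1. ∎

## B Proof of Theorem 3 and Corollary 1

Generate the priorities from iid uniform scores $u_{io}\in[0,1]$, with higher scores ranked higher. Run the construction of Appendix A conditionally on $(u,\theta)$, and include $(u,\theta)$ in $\mathcal G_t$. Then $\pi$ is independent of $u$. By (3), the sequence $(x_t)$ is also independent of $u$. Lemma 1(a) remains valid with $u$ in the conditioning.

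Put
$$w_i=\frac1{|M_i|+1},\qquad B_i=\{o\notin M_i:i\succ_o\mu^{-1}(o)\}.$$
Lemma 1 gives, for any priorities,
$$J_n=\mathbb E\sum_iw_i|B_i|,\qquad\mathbb E\sum_iw_i\le H_n.\tag{5}$$
Suppose $0\le X\le Cn$, and $X\le\gamma$ except with probability $O(n^{-2})$. Since $\sum_iw_i\le n$, we then have
$$\mathbb E\Big[X\sum_iw_i\Big]\le\gamma H_n+O(1).\tag{6}$$

Let $\varepsilon_i(o,k)=\mathbf 1\{i\succ_ok\}-\frac12$ for $k\ne i$, and $\varepsilon_i(o,i)=0$. Define
$$Z_i=\sum_{o\in O}\varepsilon_i(o,\mu^{-1}(o)),\qquad W_i=\sum_{o\in M_i}\varepsilon_i(o,\mu^{-1}(o)).$$
Because $\mu(i)\in M_i$,
$$|B_i|=\frac{n-|M_i|}2+Z_i-W_i,\qquad J_n-\frac{E_n}2=\mathbb E\sum_iw_i(Z_i-W_i).\tag{7}$$

### B.1 Objects Inside the Menu

**Lemma B.1.** $\mathbb E\sum_iw_i|W_i|=O(\sqrt n\log n)$.

*Proof.* We first show that, except with probability $O(n^{-2})$,
$$\Big|\sum_{s=t}^n\varepsilon_i(x_s,a_s)\Big|\le C\sqrt{|F_t|\log n}\quad\text{for all }i,t.\tag{8}$$
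The set $F_s$ is independent of $u$. Hoeffding's inequality and a union bound give $|\sum_{o\in F_s}\varepsilon_i(o,k)|\le C\sqrt{|F_s|\log n}$ for all $i,k,s$, with the stated probability. On this event, (3) implies
$$\big|\mathbb E[\varepsilon_i(x_s,a_s)\mid\mathcal G_s]\big|\le C\sqrt{(\log n)/|F_s|}.$$
These bounds sum over $s\ge t$ to $O(\sqrt{|F_t|\log n})$. The deviations from the conditional means are martingale differences bounded by one. Azuma's inequality and a union bound over $(i,t)$ give (8).

At most three agents are never queried, and $w_i|W_i|\le\frac12$ always. We may thus restrict all sums to queried agents.

Let $S_i$ be the set of objects remaining at $i$'s first query. Put $m_i=|S_i|$, and let $p_i$ count the objects in $S_i$ that were named earlier. The $k$-th agent to be queried has $m_i\ge n-k+1$, so
$$\sum_i1/m_i\le H_n,\qquad\sum_im_i^{-1/2}\le2\sqrt n.\tag{9}$$
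Her first answer is a collision with conditional probability at least $(p_i-1)/m_i$. Hence
$$\mathbb E\sum_ip_i/m_i\le\mathbb EQ+H_n=O(\sqrt n).\tag{10}$$

The exploration does not use $P_i$ before her first query. Therefore neither $S_i$ nor the event that she is queried depends on $P_i$, and $M_i\subseteq S_i$. Given $(P_{-i},u,\theta)$, she fails to receive her favorite object in $S_i$ with probability $(m_i-|M_i|)/m_i$. A regular agent can fail only if she brokers that favorite at her query, which has probability at most $1/m_i$. By (2), (4) and (9),
$$\mathbb E\sum_i\frac{m_i-|M_i|}{m_i}\le\mathbb EN+H_n=O(\sqrt n).\tag{11}$$

Put $W_i^+=\sum_{o\in S_i}\varepsilon_i(o,\mu^{-1}(o))$. We claim that
$$w_i|W_i|\le\frac{2|W_i^+|+m_i-|M_i|}{m_i}.\tag{12}$$
If $|M_i|\ge m_i/2$, this follows from $w_i\le2/m_i$ and $|W_i-W_i^+|\le(m_i-|M_i|)/2$. Otherwise the right side exceeds $\frac12\ge w_i|W_i|$.

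Finally, $S_i$ consists of $p_i$ named objects and the set $F_t$ of objects then unnamed. On the event (8),
$$|W_i^+|\le C\sqrt{m_i\log n}+\Delta+p_i .$$
Substitute this in (12), sum over $i$, and use (9)–(11) and $\mathbb E\Delta=O(\sqrt n)$. The complement of (8) contributes $O(1/n)$. ∎

### B.2 Proof of Theorem 3(a)

Let $v_o=u_{\pi^{-1}(o),o}$, and define
$$\Xi_i=\sum_{o\ne\pi(i)}\big(\mathbf 1\{u_{io}>v_o\}-(1-v_o)\big),\qquad V=\sum_{o\in O}\Big(\frac12-u_{\mu^{-1}(o),o}\Big).$$
Replacing $\mu$ by $\pi$ changes each of $Z_i$ and $V$ by at most $\Delta$. Hence $|Z_i-\Xi_i-V|\le2\Delta+1$. By (6), (7), Theorem 1 and Lemma B.1,
$$J_n-\frac{E_n}2=\mathbb E\sum_iw_i\Xi_i+\mathbb E\Big[V\sum_iw_i\Big]+O(\sqrt n\log n).\tag{13}$$

**The common term.** Lemma 1(a) gives $\mathbb E[R_i\mid P_{-i},u,\theta,\mu]=(n+1)w_i$. Since $V$ is a function of $(u,\mu)$,
$$\Big|\mathbb E\Big[V\sum_iw_i\Big]\Big|=\frac{|\mathbb E[V\sum_iR_i]|}{n+1}\le\frac{\|V\|_2\,\|\sum_iR_i\|_2}{n+1}.$$
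The $v_o$ are iid uniform, so $\|V\|_2\le\sqrt{n/12}+\|\Delta\|_2=O(\sqrt n)$.

By Fact 2, $\sum_iR_i$ is distributed as under a serial dictatorship. A dictator choosing among $m$ objects has rank above $r$ with probability at most $(1-m/n)^r$. Her rank thus has $L^2$ norm at most $\sqrt2\,n/m$, and $\|\sum_iR_i\|_2\le\sqrt2\,nH_n$. The common term is therefore $O(\sqrt n\log n)$.

**The main term.** Given $\pi$, the variable $\Xi_i$ is a sum of $n-1$ independent terms. Each has mean zero, absolute value at most one, and variance $\int_0^1v(1-v)\,dv=1/6$. For $\lambda>0$, the bound $e^y\le1+y+y^2e^{|y|}/2$ gives
$$\mathbb Ee^{\pm\lambda\Xi_i}\le\exp(n\lambda^2e^\lambda/12).$$

Fix $m<n$ and let $A_{im}=\{|M_i|\le m\}$. Lemma 1(b) gives $\sum_i\Pr\{A_{im}\}=m$. By Jensen's inequality,
$$\exp\Big(\pm\frac\lambda m\sum_i\mathbb E[\Xi_i\mathbf 1_{A_{im}}]\Big)\le\frac1m\sum_i\mathbb E[e^{\pm\lambda\Xi_i}\mathbf 1_{A_{im}}]\le\frac nm\exp(n\lambda^2e^\lambda/12).$$
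Taking $\lambda=\sqrt{12\log(n/m)/n}$ yields
$$\Big|\sum_i\mathbb E[\Xi_i\mathbf 1_{A_{im}}]\Big|\le\Big(1+C\sqrt{\tfrac{\log n}n}\Big)\,m\sqrt{\tfrac n3\log\tfrac nm}.\tag{14}$$

Now write
$$w_i=\frac1{n+1}+\sum_{m=1}^{n-1}\frac{\mathbf 1_{A_{im}}}{(m+1)(m+2)}.$$
The first term contributes nothing, since $\mathbb E\Xi_i=0$. Also,
$$\sum_{m=1}^{n-1}\frac{\sqrt{\log(n/m)}}m\le\sqrt{\log n}+\int_1^n\frac{\sqrt{\log(n/t)}}t\,dt=\sqrt{\log n}+\tfrac23(\log n)^{3/2}.$$
Together with (14), this gives $|\mathbb E\sum_iw_i\Xi_i|\le\kappa\sqrt n(\log n)^{3/2}+O(\sqrt n\log n)$. Substituting in (13) completes the proof. ∎

### B.3 Proof of Theorem 3(b)

Let $L=\lceil n/\log n\rceil$. A fixed set of $n-L$ agents chooses first, in a fixed order, and takes a set $O_1$ of objects. For each other agent $j$, let
$$Y_j=|\{o\in O_1:j\succ_o\mu^{-1}(o)\}|.$$
These $L$ agents then choose in decreasing order of $Y_j$, with ties broken by index.

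Given the priorities and the earlier choices, the agent who chooses among $m$ objects envies each taken object with probability $1/(m+1)$. Half of the expected envy of first-phase agents is justified, because that phase ignores priorities. The same holds for envy of objects outside $O_1$, whose priorities are never consulted. Writing $Y_{(m)}$ for the $m$-th smallest count, we obtain
$$\frac{E_n}2-J_n=\sum_{m=1}^L\frac{\mathbb E[(n-L)/2-Y_{(m)}]}{m+1}.$$

Let $\mathcal H$ record the first-phase matching and the recipients' scores $y_o=u_{\mu^{-1}(o),o}$ for $o\in O_1$. Given $\mathcal H$, the variables $D_j=\sum_{o\in O_1}(1-y_o)-Y_j$ are iid. Each is a sum of independent centered terms bounded by one, with total variance $s^2=\sum_{o\in O_1}y_o(1-y_o)$.

Let $T_m$ be the sum of the $m$ largest $D_j$. Then $\mathbb E[T_L\mid\mathcal H]=0$. Since $T_m\ge(m/L)T_L$, also $\mathbb E[T_m\mid\mathcal H]\ge0$. Using $\mathbb E\sum_{o\in O_1}(1-y_o)=(n-L)/2$ and summing by parts,
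$$\frac{E_n}2-J_n=\sum_{m=1}^{L-1}\frac{\mathbb ET_m}{(m+1)(m+2)}.\tag{15}$$

We use Kolmogorov's lower exponential bound (Stout, 1974, Theorem 5.2.2). For each $\delta>0$ there are $z_0,\eta>0$ with the following property. If $D$ is a sum of independent centered variables bounded by one, with variance $s^2$, and $z_0\le z\le\eta s$, then
$$\Pr\{D>zs\}\ge e^{-(1+\delta)z^2/2}.$$

Fix $\delta\in(0,1)$. With probability tending to one, $s^2\ge(1-\delta)n/6$. Condition on such an $\mathcal H$. For $m\le L^{1-\delta}$, put $z_m=(1-\delta)\sqrt{2\log(L/m)}$. For large $n$, the bound applies to every such $m$ and gives
$$\Pr\{D_j>z_ms\mid\mathcal H\}\ge(m/L)^{1-\delta}.$$
The number of $j$ with $D_j>z_ms$ is thus binomial with mean at least $mL^{\delta^2}$. By Chernoff's bound, it is below $m$ with probability at most $\exp(-L^{\delta^2}/8)$. Since $T_m\ge-mn$ always,
$$\mathbb E[T_m\mid\mathcal H]\ge(1-o(1))\,mz_ms$$
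uniformly over these $m$ and $\mathcal H$.

All other $m$ and $\mathcal H$ contribute nonnegatively to (15). Comparing the remaining sum with an integral gives
$$\frac{E_n}2-J_n\ge\big((1-\delta)^{3/2}(1-\delta^{3/2})-o(1)\big)\,\kappa\sqrt n(\log n)^{3/2}.$$
Let $\delta\downarrow0$ and use part (a) for the reverse inequality. ∎

### B.4 Proof of Corollary 1

Items 1 and 3 follow from Theorem 3(a) and $E_n\sim n\log n$.

By Lemma 1(a), the expected number of agents with justified envy is $\mathbb E\sum_i|B_i|/(|B_i|+|M_i|)$. On $y\ge0$, the function $y/(y+|M_i|)$ has derivative at most $2w_i$. By (7) and Lemma 1(b), the expected number therefore differs from
$$\sum_{m=1}^n\frac{n-m}{n+m}=(2\log2-1)n+O(1)$$
by at most $2\mathbb E\sum_iw_i(|Z_i|+|W_i|)$.

With $\pi$ in place of $\mu$, each $Z_i$ is a sum of $n-1$ independent uniform $\pm\frac12$ variables. Hoeffding's inequality and Theorem 1 give $\max_i|Z_i|\le C\sqrt{n\log n}$ except with probability $O(n^{-2})$. By (6) and Lemma B.1, the error is $O(\sqrt n(\log n)^{3/2})$. This proves item 2. ∎

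## C Proof of Proposition 1

Let $X_o$ be the number of agents who envy $o$. In the proof of their Proposition 2, CT establish that
$$J_n^{\rm TTC}=\frac12\Big(E_n-\mathbb E\sum_{o\text{ in a short cycle}}X_o\Big).\tag{16}$$
Their argument is as follows. Envy of an object in a short cycle is never justified. For an object in a long cycle, exchanging the priority positions of its recipient and an envious agent leaves the run of TTC unchanged, and reverses whether the envy is justified.

We evaluate the sum in (16) by revealing both preferences and priorities gradually.

**The exploration.** Maintain a trail of alternating agents and objects, each known to point to the next. It starts at an agent, the root. Query the last vertex for its top remaining partner. If the answer is off the trail, append it. Otherwise clear the resulting cycle. When the trail is empty, the first remaining agent becomes the root.

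A TTC cycle persists until it is cleared, so the order of clearing does not affect which cycles form. By the symmetry used in Lemma A.2(c), each answer is uniform over the $m$ remaining vertices on the other side.

Each query appends a vertex or clears a cycle. Hence at most $3k$ queries occur while $m\le k$, and
$$\sum_{\text{queries}}m^{-3/2}\le C.\tag{17}$$

**Restarts.** Call a query a *restart* if it is the first query or immediately follows a clearing. Every query of a root, and every repeat query, is a restart. We claim that, given any history,
$$\mathbb E\sum_{\text{later restarts}}1/m\le C.\tag{18}$$
The first later restart contributes at most one. Each of the others follows a later clearing, which reduces the market from some size $m$ to a size $m'\ge1$.

For cycles with more than $\sqrt m$ agents, the successive values of $\sqrt{m'}$ are more than $1/2$ apart. Their terms $1/m'$ thus have a bounded sum. A query closes a cycle with at most $\sqrt m$ agents with probability at most $1/\sqrt m$, and then $1/m'\le C/m$. Now (17) proves (18).

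**Sums over queries.** Let $r$ be the number of remaining objects off the trail. At an agent query, $r\ge1$, and an object is appended with probability $r/m$. For each $k\ge1$, exactly one agent query with $r=k$ appends an object. Given any history at which $r\ge k$, it follows that
$$\mathbb E\sum_{\text{later agent queries with }r=k}1/m=1/k.\tag{19}$$

At an object query, $r$ is also the number of remaining agents off the trail. That number falls from $k$ to $k-1$ exactly once, either through an object query or through the choice of a root when $m=k$. Let $q_k$ be the probability of the latter. The expected sum of $1/m$ over object queries with $r=k$ is then $(1-q_k)/k$. By (18), $\sum_kq_k/k\le C$. Object queries with $r=0$ contribute $O(1)$, since all but the first are restarts.

Root queries also contribute $O(1)$, by (18). For any $\varphi:\{0,\dots,n\}\to[0,\infty)$, we conclude that
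$$\mathbb E\sum_{\text{non-root queries}}\frac{\varphi(r)}m=2\sum_{k=1}^n\frac{\varphi(k)}k+O(\max\varphi).\tag{20}$$

A query closes a short cycle exactly when the answer is the queried vertex's predecessor. For a non-root query, this has probability $1/m$. Taking $\varphi=1$ in (20) shows that there are $2H_n+O(1)$ short cycles in expectation.

**Envy of a cleared object.** Suppose $o$ has just been cleared, with $r$ objects off the trail. We claim that
$$\mathbb E[X_o\mid\text{history}]=H_r+O(1).\tag{21}$$
At most one agent other than its recipient has named $o$. For any other agent who envies $o$, there is a first query at which her answer ranks below $o$. That query comes after $o$ is cleared. She then ranks $o$ below all her earlier answers and above all $m$ remaining objects.

Given the history before a later agent query, this event has probability at most $1/(m+1)$. Indeed, conditional also on $o$ being below her earlier answers, her ranking of $o$ and the remaining objects is uniform. At her first query, the probability is exactly $1/(m+1)$, and the event implies that she envies $o$.

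By (19), the conditional expectation of $X_o$ is therefore at most $1+H_r$. Counting only first queries, and using (17)–(19), it is at least $H_r-C$. This proves (21).

Closing a cycle does not change $r$. Combining (20) and (21),
$$\mathbb E\sum_{o\text{ in a short cycle}}X_o=2\sum_{k=1}^n\frac{H_k}k+O(\log n)=(\log n)^2+O(\log n).$$
Substitution in (16) completes the proof. ∎

## D Proof of Proposition 2

Fix the priorities and let $Y_i=|\{o:i\succ_o\mu^{-1}(o)\}|$. Since $Y_i-|M_i|\le|B_i|\le Y_i$, equation (5) gives
$$\mathbb E\sum_iw_iY_i-n\le J_n\le\mathbb E\sum_iw_iY_i.\tag{22}$$

With $\pi$ in place of $\mu$, the count $Y_i$ has mean $\beta_i$, and a transposition changes it by at most two. Revealing $\pi$ one entry at a time thus gives a Doob martingale with increments bounded by two. By Azuma's inequality and Theorem 1, $\max_i|Y_i-\beta_i|\le C\sqrt{n\log n}$ except with probability $O(n^{-2})$. By (6),
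$$\mathbb E\sum_iw_iY_i=\sum_i\sum_{m=1}^n\Pr\{|M_i|=m\}\frac{\beta_i}{m+1}+O\big(\sqrt n(\log n)^{3/2}\big).$$

By Lemma 1(b), the matrix $(\Pr\{|M_i|=m\})_{i,m}$ is doubly stochastic, and hence a mixture of permutation matrices. By the rearrangement inequality, the double sum is smallest when the agent with the $m$-th lowest $\beta_i$ has menu size $m$. This is the matrix of the Borda dictatorship. Apply the lower bound in (22) to the given mechanism and the upper bound to the Borda dictatorship. ∎
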